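# The cost of information acquisition in subdivided populations

Claude

*Autonomous unpublished manuscript*

A population that adapts by natural selection gains information and pays for it in selective deaths. Kimura showed that the two quantities are equal in a gene substitution. McGee et al. (2022) showed that information gain never exceeds load, even in an environment made of many local conditions, provided that all individuals compete in one pool. Here we ask how little load a given evolutionary change requires when competition is local, and we answer exactly, for any number of types and any initial and final frequencies. Over all population structures, the least load is given by an explicit formula. It is less than one selective death per individual, however much information is gained. If the demes are instead pooled after every season of selection, the least load is a charge that falls exponentially with the strength of a season, plus a term smaller than π²/6. With *k* nested levels of pooling, fixing a type of initial frequency *p* costs the polylogarithm Li<sub>*k*+1</sub>(1−*p*), whose first case is the classical −log *p*. None of these savings needs recombination or drift. The exchange rate between load and information is set by how thoroughly a population is mixed.

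---

Adaptation requires that some individuals fail. Haldane (1957) counted the failures: to fix a type of initial frequency $p_*$, a haploid population suffers selective deaths amounting to $-\log p_*$ times its size. Kimura (1961) recognized this number as the information gained in the substitution.

The best-known escape from this cost is sex combined with truncation selection (Maynard Smith 1968, Sved 1968). For asexual populations the relation is regarded as very general (Worden 1995, de Vladar and Barton 2011), and recent work has widened its reach. Hledík et al. (2022) bounded information by the cost of selection in finite populations. McGee et al. (2022) introduced *mismatch load*, which lets different individuals experience different conditions, and showed that it bounds information gain for any sequence of environments.

In that last model, conditions are redrawn in each generation and every individual competes with every other. Real conditions often belong to places, such as a host, a pond or a flask, and the individuals in a place compete mainly with each other. There are reasons to expect this to matter. Grant and Flake (1974) listed population structure among the ways around Haldane's cost. Subdivision also changes mutation load (Agrawal 2010), which spatial variation in selection can greatly reduce (Roze 2012). We know of no earlier work that asks how far structure can lower the load of a prescribed change.

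We first define the price of a change as the least load that can produce it. We then compute this price for arbitrary population structure, for demes that are periodically pooled and, in the case of fixation, for nested demes. Every lower bound is matched by a construction.

## Mismatch load in a subdivided population

Consider an infinite asexual population of $n$ types whose initial frequencies $p=(p_1,\dots,p_n)$ are all positive. Deme $j$ holds a share $x_j$ of the population and has composition $y^j$. In it, type $i$ has growth rate $r_{ij}$. These rates are bounded but may otherwise vary arbitrarily with time and with type frequencies. Density is regulated locally, so selection leaves $x_j$ unchanged and

$$\dot y^j_i=y^j_i\Big(r_{ij}-\sum_k y^j_k r_{kj}\Big).\tag{1}$$

Write $r_{*j}=\max_i r_{ij}$. The mismatch load of McGee et al., in continuous time, is

$$L=\int\sum_{i,j}x_j\,y^j_i\,(r_{*j}-r_{ij})\,dt.\tag{2}$$

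This quantity has a literal meaning. Suppose that individuals die at the excess rate $r_{*j}-r_{ij}$ and are replaced by offspring of random residents of their deme. Then Equation 1 holds, and $L$ is the total number of selective deaths divided by the population size.

A *history* starts with one deme of composition $p$. It consists of finitely many periods of selection, splits of a deme into parts of the same composition, and mergers of demes. Continuous migration is also allowed. Migrants are a random sample of their deme, and migration neither creates nor destroys individuals. The *outcome* $q=\sum_jx_jy^j$ is the final overall composition. The information gain, in natural logarithms, is

$$I=D(q\|p)=\sum_iq_i\log(q_i/p_i).$$

The *price* of $q$ in a class of histories is the smallest limit of the loads of histories in that class whose outcomes converge to $q$. Taking limits lets us include fixation. For a single deme, Haldane's calculation gives the price.

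**Proposition 1.** (Appendix A) *In a well-mixed population the price of $q$ is*

$$D_\infty(q\|p)=\log\max_i(q_i/p_i).$$

Since $D\le D_\infty$, this contains the bound $I\le L$.

## A small deme can learn for the whole population

The bound $I\le L$ already fails in a constant environment with two demes.

**Proposition 2.** (Appendix A) *Let one of two types have initial frequency $p_*$. Suppose that it has advantage $s$ on an island holding a share $\varepsilon$ of the population, and that it is neutral on the mainland. Let islanders be exchanged with mainlanders at per capita rate $\mu$, where $0<\mu<s$. Then the type fixes everywhere, so that $I\to\log(1/p_*)$, and*

$$L\le\frac{(1-\varepsilon)(1-p_*)+\varepsilon\log(1/p_*)}{1-\mu/s}.\tag{3}$$

For $p_*=10^{-6}$, $\varepsilon=0.01$ and $\mu=s/10$, the information gain is 13.8 and the load is below 1.26. Selection may be arbitrarily weak.

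The reason is that a selective death accomplishes something only if a better type fills the vacancy. Where the better type is rare, nearly every death is wasted. The island passes through this wasteful phase while it involves few individuals. Afterwards, the inferior individuals die in a place where the better type is common.

The saving need not take much extra time. Suppose that a well-mixed sweep from $p_*$ to a fixed frequency $b<1$ takes time $T$. An isolated island reaches $b$ in the same time, at load $\varepsilon\log(b/p_*)$. Now let it absorb the mainland at the rate that holds its frequency at $b$. Its share $x$ obeys $(b-p_*)\dot x=xsb(1-b)$, so $\dot x\ge xs(1-b)=\dot L$. Absorption therefore adds load at most 1 and time at most $\log(1/\varepsilon)/(s(1-b))$. If $\varepsilon=(\log p_*)^{-2}$ and $p_*\to0$, the whole sweep takes time $(1+o(1))T$ and has load at most $1+o(1)$.

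## The least cost of selection under any population structure

Each selective death changes the type of at most one individual. The load is therefore at least the total variation distance $\mathrm{TV}(q,p)=\sum_i(q_i-p_i)^+$, and Proposition 2 suggests that this might be the price. With three or more types it generally is not. Define

$$E(\lambda)=\sum_k(q_k-\lambda p_k)^+,\qquad m(\lambda)=\exp\Big(-\int_0^\lambda\frac{du}{E(u)}\Big).\tag{4}$$

The function $m$ decreases from 1 at $\lambda=0$ to 0 at $\lambda=\max_i q_i/p_i$.

**Theorem 1.** (Appendix B) *For every positive $p$ and every $q$, the price of $q$ over all histories is*

$$G(q\|p)=\sum_ip_i\,m(q_i/p_i).\tag{5}$$

*Two demes with one-way migration suffice to approach it. Moreover $G<1$ and $\mathrm{TV}\le G\le2\,\mathrm{TV}$. If the ratios $q_i/p_i$ take only two values, then $G=\mathrm{TV}$. In particular, fixation costs $1-p_*$.*

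The optimal history uses a *nursery* and a neutral *reservoir*. The nursery starts very small and is purified for the type with the largest ratio $q_i/p_i$. It then absorbs the reservoir gradually. When its share is $m(\lambda)$, it spares immigrants with $q_i/p_i>\lambda$ and eliminates the others. Its standard of admission relaxes as it grows, and its composition reaches $q$ as the reservoir empties. No network of demes, however elaborate, does better.

The price can exceed total variation because a vacancy cannot be reserved for the type that needs it. For $p=(\frac13,\frac13,\frac13)$ and $q=(\frac23,\frac13,0)$, total variation is $1/3$, whereas $G=(1+3^{-3/2})/3\approx0.397$.

The exponent in Equation 4 has appeared in data compression, as the stretch function of greedy Poisson rejection sampling (Flamich 2023). It follows from the definition of that algorithm that $G$ is the probability that it rejects its first proposal.

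**Corollary 1.** *There are histories with arbitrarily small load and arbitrarily large information gain.*

To see this, take $p=(\delta,1-\delta)$ and $q=(\varepsilon,1-\varepsilon)$. The price stays below $\varepsilon$, while $I\to\infty$ as $\delta\to0$.

McGee et al. also bound information by *regret*, the load in excess of that of the best fixed composition. In the nursery history one type is among the best in every deme at all times, so regret equals load. Corollary 1 therefore holds for regret as well.

## The cost of information when demes are pooled

A nursery has to stay distinct from the rest of the population, and many life cycles do not allow this. In the model of Levene (1953), as in a serial transfer experiment whose flasks are mixed at each passage, all differences between demes are regularly erased.

Call it a *season* when the population is split into demes of identical composition, each deme undergoes selection in isolation, and all demes are then merged. Kimura's bound survives one season.

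**Proposition 3.** (Appendix C) *The price of $q$ in a single season is*

$$D_{CS}(q\|p)=-\int_0^\infty p(A_t)\log p(A_t)\,dt,\qquad A_t=\{i:q_i>tp_i\}.$$

This is the cumulative residual entropy (Rao et al. 2004) of the ratio $q/p$. Goc and Flamich (2024) named it the channel simulation divergence and proved that $D\le D_{CS}$.

Over many seasons the answer depends on how far demes can diverge between poolings. We say that seasons have *strength* $\sigma\in(0,\infty]$ if, within any deme, the ratio of two type frequencies changes by a factor of at most $e^\sigma$ per season. An advantage $s$ that acts for $\tau$ generations corresponds to $\sigma=s\tau$. For $0<c<1$, define the weighted radius

$$V_c(q\|p)=\min_w\big[\,c\,D_\infty(q\|w)+(1-c)\,D_\infty(p\|w)\,\big],\tag{6}$$

where $w$ ranges over compositions.

**Theorem 2.** (Appendix C) *For every positive $p$ and every $q$, the price of $q$ over all sequences of seasons of strength $\sigma$ is*

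$$C_\sigma(q\|p)=\frac{\sigma}{e^\sigma-1}\,D_\infty(q\|p)+\int_0^1\frac{V_c(q\|p)}{c+(e^\sigma-1)^{-1}}\,dc.\tag{7}$$

*For $\sigma=\infty$ the first term is absent and the denominator is $c$. The integral is always less than $\pi^2/6$.*

The optimal history exposes a small share of the population to the strongest permitted selection in each season. Its overall composition follows the same path for every $\sigma$. This path is proportional to $\max(q,\lambda p)$, with $\lambda$ decreasing.

**Corollary 2.** *Every sequence of seasons of finite strength $\sigma$ satisfies*

$$I\le\frac{e^\sigma-1}{\sigma}\,L,\tag{8}$$

*and no smaller constant is valid for all $p$.*

The inequality follows from $D\le D_\infty$. For sharpness, fix a type with $p_*\to0$. Then $I=D_\infty$ diverges while the integral in Equation 7 stays bounded.

As $\sigma\to0$, Equation 7 tends to $D_\infty$ and Equation 8 becomes $I\le L$. This is the regime of weak selection with mixing in every generation that McGee et al. studied. Away from it the exchange rate changes quickly. With $s=0.1$ and pooling every 100 generations, a substitution whose classical cost is 30 has a price below 1.66.

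## Demes within demes

A deme can itself be divided and pooled, as a host is divided into tissues. Let a history of *depth* 0 use a single deme. A history of depth $k+1$ is a sequence of seasons in which each deme undergoes a history of depth $k$. We place no limit on strength. Recall the polylogarithm $\mathrm{Li}_k(z)=\sum_{l\ge1}z^l/l^k$.

**Theorem 3.** (Appendix D) *At depth $k$, the price of fixing a type of initial frequency $p_*$ is*

$$\mathrm{Li}_{k+1}(1-p_*).\tag{9}$$

*For every target $q$, the price at depth $k$ decreases to $G(q\|p)$ as $k\to\infty$.*

The cost found by Haldane and Kimura is $\mathrm{Li}_1(1-p_*)=-\log p_*$. It is the only member of this family that diverges for rare types. For $k\ge1$ the price tends to the zeta value $\zeta(k+1)$ as $p_*\to0$. The case $k=1$ shows that the constant $\pi^2/6$ in Theorem 2 cannot be lowered.

## Discussion

Table 1 collects the prices. In every row, fixation yields the same information, $-\log p_*$.

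**Table 1.** The least load of an evolutionary change.

| Structure | Price of $q$ | Price of fixation | Value for $p_*=10^{-6}$ |
|---|---|---|---|
| Well mixed | $D_\infty$ | $-\log p_*$ | 13.82 |
| One season | $D_{CS}$ | $-\log p_*$ | 13.82 |
| Many seasons, $\sigma=\infty$ | $\int_0^1V_c\,dc/c$ | $\mathrm{Li}_2(1-p_*)$ | 1.64 |
| Depth 2 | Not determined | $\mathrm{Li}_3(1-p_*)$ | 1.20 |
| Arbitrary | $G$ | $1-p_*$ | 1.00 |

The classical cost thus has two parts. One is the cost of replacing individuals, which Theorem 1 measures and which no structure can avoid. The other is the cost of enriching a rare type. Only the second grows with information, and it is paid per head by whichever deme does the enriching. A well-mixed population pays it in every individual. A subdivided population can pay it in a few and copy the result.

These prices are infima over environments and structures, and a natural population may pay much more. Proposition 2 does show that most of the saving is available with constant conditions and constant migration. The model is also deterministic, so the selective deme must be large enough to contain many copies of the rare type. A population of size $N$ needs $N\varepsilon p_*\gg1$, which makes the results most relevant to standing variation in large populations. Exact prices under drift remain open, as do the prices of general targets at finite depths above one.

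The predictions could be tested in the kind of system that McGee et al. used. A culture would be divided between a small selective flask and a large neutral one, each held at constant density, and pooled at intervals. Theorem 2 gives the lowest load that any such protocol can achieve.

---

# Appendices

All compositions that occur in a history are positive. A price is lower semicontinuous in $q$, by a diagonal argument. To identify a price with a continuous function, it therefore suffices to prove the lower bound for positive outcomes and the upper bound for a dense set of targets.

## Appendix A: Load and Mixing

### A.1 A single deme

**Proof of Proposition 1.** By Equation 1,

$$\frac{d}{dt}\log y_i=r_i-y\cdot r\le r_*-y\cdot r,$$

and the right side is the rate of load. A deme that moves from $y$ to $y'$ therefore incurs at least $D_\infty(y'\|y)$ per head. Equality holds for the constant rates $r_i=\log(y'_i/y_i)$ acting for unit time. ∎

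In constructions without a limit on strength we may *eliminate* the types outside a set $A$. This replaces $y$ by its conditional distribution $y(\cdot\,|A)$, at load $-\log y(A)$ per head. It is the limit of giving those types rate $-R$ for unit time as $R\to\infty$. The convergence is uniform near any $y$ with $y(A)>0$, so a finite history with eliminations is a limit of ordinary histories.

### A.2 Convex potentials bound the load

**Lemma A1.** *Let $\Psi$ be a convex function on positive compositions, with $\Psi(p)=0$ and*

$$\Psi(y')-\Psi(y)\le D_\infty(y'\|y)\quad\text{for all }y,y'.\tag{A1}$$

*Then every history with outcome $q$ has $L\ge\Psi(q)$.*

**Proof.** Put $U=\sum_jx_j\Psi(y^j)$. Initially $U=0$. Splits preserve $U$, and by convexity mergers do not increase it.

During selection, let $v^j$ be the right side of Equation 1 and let $J_{kj}\ge0$ be the flux of migrants from deme $k$ to deme $j$. Then

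$$\dot x_j=\sum_k(J_{kj}-J_{jk}),\qquad x_j\dot y^j=x_jv^j+\sum_kJ_{kj}(y^k-y^j).$$

The function $\Psi$ is locally Lipschitz, and its directional derivative $\Psi'(y;v)$ is sublinear in $v$. Equation A1 gives $\Psi'(y;v)\le\max_iv_i/y_i$, and convexity gives $\Psi'(y;y'-y)\le\Psi(y')-\Psi(y)$. Hence, at almost every time,

$$\frac{d}{dt}\big[x_j\Psi(y^j)\big]\le x_j\max_i\frac{v^j_i}{y^j_i}+\sum_k\big[J_{kj}\Psi(y^k)-J_{jk}\Psi(y^j)\big].$$

On summing over $j$, the migration terms cancel and the remaining terms add up to $\dot L$. Thus $U\le L$ at the end of the history. By convexity, $\Psi(q)\le U$. ∎

### A.3 The island

**Proof of Proposition 2.** Let $y$ and $z$ be the frequencies of the favored type on the island and the mainland. Then

$$\dot y=sy(1-y)-\mu(y-z),\qquad(1-\varepsilon)\dot z=\varepsilon\mu(y-z),\qquad\dot L=\varepsilon s(1-y).$$

It follows that

$$\frac{d}{dt}\big[(1-\varepsilon)z+\varepsilon\log y\big]=\varepsilon(1-y)\big[s-\mu(1-z/y)\big]\ge(1-\mu/s)\,\dot L.$$

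Integrating from $y=z=p_*$ and using $y,z\le1$ gives Equation 3. Since $\int(1-y)\,dt$ is finite and $\dot y$ is bounded, $y\to1$. The equation for $z$ then gives $z\to1$. ∎

## Appendix B: The Price Under Arbitrary Structure

Fix $p$ and write $G(q)=G(q\|p)$. We show that $G$ satisfies the hypotheses of Lemma A1, and then we construct the nursery.

### B.1 A product formula

Put $g_i=q_i/p_i$. The *walls* $g_i=g_j$ divide the simplex into chambers. In a given closed chamber, label the types so that $g_1\ge\dots\ge g_n$, and define

$$P_k=\sum_{j\le k}p_j,\qquad d_k=\frac1{P_{k-1}}-\frac1{P_k}\quad(k\ge2),\qquad m_k=m(g_k),$$

$$E_k=E(g_k)=\sum_{j<k}p_j(g_j-g_k)=\sum_{j<k}q_j-\frac{P_{k-1}}{p_k}\,q_k.$$

Each $E_k$ is linear in $q$, and $0=E_1\le\dots\le E_n=1-g_n\le1$.

The function $E$ equals $1-\lambda$ on $[0,g_n]$ and has slope $-P_k$ on $[g_{k+1},g_k]$. Integrating $1/E$ gives $m_n=E_n$ and $m_k=m_{k+1}(E_k/E_{k+1})^{1/P_k}$. Since $1/P_k=1+\sum_{j>k}d_j$, we obtain

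$$m_k=E_k\prod_{j>k}\Big(\frac{E_k}{E_j}\Big)^{d_j},\qquad G=\sum_{k\ge2}p_km_k,\tag{B1}$$

with $m_k=0$ when $E_k=0$. In particular $0\le m_k\le E_k$. So $G$ is continuous on each closed chamber, and hence on the simplex. Also $G(p)=0$.

### B.2 The gradient

**Lemma B1.** *Inside a chamber, let $\xi$ be the gradient in $q\in\mathbb R^n$ of the expression in Equation B1. Then $\xi_1\ge\dots\ge\xi_n$ and $\xi\cdot q-\xi_n\le1$.*

**Proof.** Regard $G$ as a function of $E_2,\dots,E_n$. Because $p_k/P_k=d_kP_{k-1}$,

$$E_k\frac{\partial G}{\partial E_k}=\frac{p_km_k}{P_k}-d_k\sum_{j<k}p_jm_j=d_k\sum_{j<k}p_j(m_k-m_j).$$

Thus $\partial G/\partial E_k=d_k\beta_k$, where

$$\beta_k=\frac{\sum_{j<k}p_j(m_k-m_j)}{\sum_{j<k}p_j(g_j-g_k)}=\frac{\sum_{l<k}P_l\,(m_{l+1}-m_l)}{\sum_{l<k}P_l\,(g_l-g_{l+1})}.$$

Set $\beta_1=0$. The function $-m'=m/E$ has logarithmic derivative $(-1-E')/E\le0$, so $m$ is convex and decreasing. The slopes $(m_{l+1}-m_l)/(g_l-g_{l+1})$ are therefore nonnegative and nondecreasing in $l$. Each $\beta_k$ is a weighted average of the first $k-1$ slopes, with weights proportional to $P_l(g_l-g_{l+1})$. Hence $\beta_1\le\dots\le\beta_n$.

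The chain rule gives

$$\xi_i=\sum_{k>i}d_k\beta_k-\frac{\beta_i}{P_i},\qquad\text{so}\qquad\xi_i-\xi_{i+1}=\frac{\beta_{i+1}-\beta_i}{P_i}\ge0.$$

Equation B1 is homogeneous of degree one in $q$, so $\xi\cdot q=G$. Finally,

$$-\xi_n=\beta_n=\frac{m_n-G}{E_n}=1-\frac{G}{E_n}\le1-G.\qquad∎$$

### B.3 The lower bound

**Lemma B2.** *The function $G$ is convex and satisfies Equation A1.*

**Proof.** First consider one chamber. The term $m_n=E_n$ is linear. For $k<n$, put $d=\sum_{j>k}d_j$. Then $m_k=E_k^{1+d}\,\Gamma^{-d}$, where $\Gamma=\prod_{j>k}E_j^{d_j/d}$. As a geometric mean of positive linear functions, $\Gamma$ is concave. The map $(e,\gamma)\mapsto e^{1+d}\gamma^{-d}$ is decreasing in $\gamma$, and it is convex because it is the perspective of $e^{1+d}$. So $m_k$ is convex, and $G$ is convex on the chamber.

By continuity it suffices to prove both claims along generic segments. These have endpoints inside chambers and cross one wall at a time.

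At a crossing of the wall $g_i=g_{i+1}$, we have $E_k>0$ for all $k\ge3$. The quantity $E_2$ enters Equation B1 only with the exponent $1/P_2\ge1$. Hence $G$ is continuously differentiable up to the wall from each side. The derivatives along the wall agree on the two sides, because $G$ is continuous.

The direction that moves mass from type $i+1$ to type $i$ is transversal to the wall and points into the side $g_i>g_{i+1}$. By Lemma B1, the derivative in this direction is nonnegative on that side and nonpositive on the other. So the slope of $G$ along the segment can only jump upward at the crossing. This proves convexity.

Now take a generic segment $y^t=y+tv$ with $v=y'-y$, and put $M=\max_iy'_i/y_i\ge1$. Away from the walls, $\sum_iv_i=0$ and Lemma B1 give

$$\frac{d}{dt}G(y^t)=\sum_i(\xi_i-\xi_n)v_i\le\Big(\max_i\frac{v_i}{y^t_i}\Big)\sum_i(\xi_i-\xi_n)y^t_i\le\frac{M-1}{1+t(M-1)}.$$

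The integral of the right side over $[0,1]$ is $\log M=D_\infty(y'\|y)$. ∎

### B.4 The nursery

**Proof of Theorem 1.** Lemmas A1 and B2 give $L\ge G$.

For the upper bound, suppose that $g_1>\dots>g_n>0$, and define the compositions

$$y^\lambda=(q-\lambda p)^+/E(\lambda),\qquad0\le\lambda<g_1.$$

Choose $\lambda_0\in(g_2,g_1)$. Split off a nursery of share $m(\lambda_0)$ and eliminate from it all types but the first. Its composition is now $y^{\lambda_0}$, and the load so far is $m(\lambda_0)\log(1/p_1)$. The reservoir stays neutral, with composition $p$.

Take a fine partition of $[0,\lambda_0]$ that contains $g_2,\dots,g_n$, and traverse it downward. Consider a step from $\lambda$ to $\lambda-\eta$, when the nursery has share $x$ and composition $y^\lambda$. Let $A=\{i:g_i\ge\lambda\}$ and $P=p(A)$. Move a share $\delta=x\eta/E(\lambda)$ from the reservoir into the nursery, and there eliminate the types outside $A$. Since

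$$(q-(\lambda-\eta)p)^+=(q-\lambda p)^++\eta\,p\mathbf 1_A,$$

the new composition is exactly $y^{\lambda-\eta}$. The load of the step is

$$(x+\delta)\log\frac{x+\delta}{x+P\delta}=(1-P)\delta+O(\eta^2).$$

In this step $x$ is multiplied by $1+\eta/E(\lambda)$, while $m$ is multiplied by $(1+P\eta/E(\lambda))^{1/P}$. The second factor is at least the first and exceeds it by $O(\eta^2)$. So $x\le m\le1$ throughout, and every transfer is feasible. As the mesh vanishes, $x\to m$ uniformly.

The outcome therefore tends to $y^0=q$, and the load tends to

$$m(\lambda_0)\log\frac1{p_1}+\int_0^{\lambda_0}p\{i:g_i<\lambda\}\,\big(-m'(\lambda)\big)\,d\lambda.$$

As $\lambda_0\uparrow g_1$, this converges to $\sum_ip_i\,m(g_i)=G$.

It remains to prove the stated estimates. Since $m_1=0$, we have $G\le1-p_1<1$. Since $m_k\le E_k$,

$$G\le\sum_{j,k}p_jp_k(g_j-g_k)^+\le\sum_{j,k}p_jp_k\big[(g_j-1)^++(1-g_k)^+\big]=2\,\mathrm{TV}.$$

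Total variation is a convex metric, and $\mathrm{TV}(y',y)\le1-e^{-D_\infty(y'\|y)}\le D_\infty(y'\|y)$. Lemma A1 thus applies to $\mathrm{TV}(\cdot,p)$ and gives $\mathrm{TV}\le G$. If $g$ takes two values, then $G=p\{g=g_n\}(1-g_n)=\mathrm{TV}$. ∎

## Appendix C: The Price Under Pooling

Put $\alpha=1/(e^\sigma-1)$ and $\rho=\sigma\alpha$, with $\alpha=\rho=0$ when $\sigma=\infty$. Let $\omega(c)=1/(c+\alpha)$. The right side of Equation 7 is then

$$\Phi(q\|p)=\rho D_\infty(q\|p)+\int_0^1V_c(q\|p)\,\omega(c)\,dc.$$

We will use the concave function

$$\phi(a)=(a+\alpha)\log\frac{1+\alpha}{a+\alpha}=\rho(1-a)+\int_0^1\min\{c(1-a),\,(1-c)a\}\,\omega(c)\,dc.\tag{C1}$$

The two expressions are equal because they agree at $a=0$ and $a=1$ and both have second derivative $-\omega(a)$.

### C.1 Properties of the radius

By Equation 6, $V_c$ is the least value of $-(1-c)\log a-c\log b$ over pairs $a,b\in(0,1]$ for which some composition $w$ satisfies $w\ge ap$ and $w\ge bq$. Such a $w$ exists exactly when $\sum_i\max(ap_i,bq_i)\le1$. Writing $\lambda=a/b$ gives

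$$V_c(q\|p)=\min_{\lambda>0}\big[\log Z(\lambda)-(1-c)\log\lambda\big],\qquad Z(\lambda)=\sum_i\max(q_i,\lambda p_i).\tag{C2}$$

**Lemma C1.** *The function $\Phi$ is continuous in $q$ and satisfies $\Phi(q\|p)\le\Phi(q\|y)+\Phi(y\|p)$. Its integral term is less than $\pi^2/6$.*

**Proof.** The choice $w=cq+(1-c)p$ gives $V_c\le H(c)$, where $H(c)=-c\log c-(1-c)\log(1-c)$. We have $\int_0^1H(c)\,dc/c=\pi^2/6$. The choice $w=p$ gives $V_c\le cD_\infty(q\|p)$, which is smaller than $H(c)$ for small $c$, so the bound is strict. Since $Z\ge1$, Equation C2 shows that $V_c$ is Lipschitz in $q$. Continuity of $\Phi$ follows by dominated convergence.

The triangle inequality is clear for $D_\infty$. For $V_c$, suppose that $w\ge ap$, $w\ge by$, $w'\ge a'y$ and $w'\ge b'q$. Put

$$w''=a'w+bw'-a'b\,y.$$

Then $w''\ge a'w\ge aa'p$ and $w''\ge bw'\ge bb'q$. The total mass of $w''$ is $a'+b-a'b\le1$, so normalizing it preserves both inequalities. Hence $V_c(q\|p)\le V_c(q\|y)+V_c(y\|p)$. ∎

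### C.2 The load of one season

For a positive composition $y$ and a vector $v$ with $\sum_iv_i=0$, put $f_i=v_i/y_i$ and define

$$F_c(y,v)=\max\{v\cdot z:z\in[0,1]^n,\ y\cdot z=c\},$$

$$F(y,v)=\rho\max_if_i+\int_0^1F_c(y,v)\,\omega(c)\,dc.$$

Both functions are convex in $v$. As in the Neyman–Pearson lemma, choose a value $\theta$ of $f$ with $y\{f>\theta\}\le c\le y\{f\ge\theta\}$. The identity $v\cdot z=c\theta+\sum_iy_i(f_i-\theta)z_i$ then gives

$$F_c(y,v)=c\theta+\sum_iy_i(f_i-\theta)^+.\tag{C3}$$

Let $S(t)=y\{f>t\}$, and integrate over $[\min f,\max f]$. Since $f$ has mean zero, $\int S\,dt=-\min f$ and $\int(1-S)\,dt=\max f$. Equation C3 can then be written as $F_c=\int(\min\{S,c\}-cS)\,dt$. By Equation C1,

$$F(y,v)=\int_{\min f}^{\max f}\phi(S(t))\,dt.\tag{C4}$$

**Lemma C2.** *A season of strength $\sigma$ that takes $y$ to $y+v$ has load at least $F(y,v)$.*

**Proof.** By the convexity of $F$ and Proposition 1, it suffices to show that $F(y,y'-y)\le D_\infty(y'\|y)$ for the final composition $y'$ of each deme.

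Put $g=y'/y$ and $M=\max g$. The values of $g$ lie in $[Me^{-\sigma},M]$, an interval of length $\ell=M/(1+\alpha)$. The integral of $y\{g>t\}$ over this interval is $1-Me^{-\sigma}=1-\alpha\ell$. Using Equation C4, $\phi(1)=0$ and Jensen's inequality,

$$F(y,y'-y)=\int_{Me^{-\sigma}}^M\phi\big(y\{g>t\}\big)\,dt\le\ell\,\phi(1/\ell-\alpha)=\log M.\qquad∎$$

For $\alpha=0$, the convexity of $F$ and this use of Jensen's inequality appear in Goc and Flamich (2024).

**Proof of Proposition 3.** For $\sigma=\infty$, Equation C4 gives $F(p,q-p)=D_{CS}(q\|p)$, which is continuous in $q$. Lemma C2 is then the lower bound. For the upper bound, write

$$q=\int_0^\infty p(A_t)\,p(\cdot\,|A_t)\,dt.$$

This is a finite mixture of conditional distributions. Produce each one by elimination in its own deme. The total load is $D_{CS}$. ∎

### C.3 The lower bound over many seasons

**Lemma C3.** *If $p$ and $p+v$ are positive compositions, then $\Phi(p+v\|p)\le F(p,v)$.*

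**Proof.** We first show that $F(p+tv,v)\le F(p,v)$ for $0\le t\le1$. For the first term of $F$ this holds because $v_i/(p_i+tv_i)\le v_i/p_i$.

For the second term, consider the convex plane region

$$\mathcal R(y)=\{(y\cdot z,\ v\cdot z):z\in[0,1]^n,\ v\cdot z\ge0\}.$$

Constant vectors $z$ give the points $(c,0)$, so the vertical section of this region at $c$ is $[0,F_c(y,v)]$. The region $\mathcal R(p+tv)$ is the image of $\mathcal R(p)$ under the area-preserving shear $(c,h)\mapsto(c+th,h)$. Since $\omega$ is decreasing and $h\ge0$,

$$\int_0^1F_c(p+tv,v)\,\omega(c)\,dc=\iint_{\mathcal R(p)}\omega(c+th)\,dc\,dh\le\int_0^1F_c(p,v)\,\omega(c)\,dc.$$

Next we bound a short step. Choose $M$ such that $|v_i/y_i|\le M$ for all $y$ on the segment from $p$ to $p+v$, and let $\eta M\le1/2$. For a step from $y$ to $y+\eta v$, take $\lambda=1+\eta\theta$ in Equation C2, with $\theta$ as in Equation C3. Then $Z=\lambda+\eta B$, where $B=\sum_iy_i(f_i-\theta)^+\le2Mc$. Also $1/\lambda\le1+2\eta M$. Hence

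$$V_c(y+\eta v\|y)\le c\log\lambda+\log(1+\eta B/\lambda)\le\eta F_c(y,v)+4M^2\eta^2c.$$

We also have $D_\infty(y+\eta v\|y)\le\eta\max f$ and $c\,\omega(c)\le1$. Therefore

$$\Phi(y+\eta v\|y)\le\eta F(y,v)+4M^2\eta^2\le\eta F(p,v)+4M^2\eta^2.$$

Divide the segment into $1/\eta$ equal steps, apply Lemma C1, and let $\eta\to0$. ∎

### C.4 The optimal path

**Proof of Theorem 2.** By Lemmas C2 and C3, a season that takes $y$ to $y'$ has load at least $\Phi(y'\|y)$. The triangle inequality then gives $L\ge\Phi(q\|p)$ for any sequence of seasons.

For the upper bound, let a set $A$ of types have frequency $a\in(0,1)$. In a deme of share $x$, multiply the odds of $A$ by $e^\sigma$, and leave the rest of the population neutral. When $\sigma=\infty$, use elimination. After pooling, $a$ has risen by $xa(1-a)/(a+\alpha)$, and the proportions within $A$ and within its complement are unchanged. The load is $x\log\frac{1+\alpha}{a+\alpha}$, which is $\phi(a)/(a(1-a))$ per unit increase of $a$. In the limit of many seasons with small $x$, raising the log odds of $A$ therefore costs $\phi(a)$ per unit.

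Let $q$ be positive, and let $u_-$ and $u_+$ be the least and greatest values of $\log(q_i/p_i)$. As $u$ falls from $u_+$ to $u_-$, the composition $\max(q,e^up)/Z(e^u)$ moves from $p$ to $q$. Between consecutive values of $\log(q_i/p_i)$, this motion raises the log odds of $A=\{i:q_i>e^up_i\}$ at unit speed and preserves the other proportions. The frequency of $A$ is $a(u)=q(A)/Z(e^u)$. So the price is at most

$$\int_{u_-}^{u_+}\phi(a(u))\,du.\tag{C5}$$

Put $\psi(u)=\log Z(e^u)$. Then $\psi'=1-a$, $\psi(u_-)=0$ and $\psi(u_+)=u_+$. Hence $\int(1-a)\,du=D_\infty(q\|p)$.

The objective in Equation C2 is $\psi(u)-(1-c)u$. It equals $-(1-c)u$ below $u_-$ and $cu$ above $u_+$, so it has a minimizer $u_0\in[u_-,u_+]$. Therefore

$$\begin{aligned}\int_{u_-}^{u_+}\min\{c(1-a),(1-c)a\}\,du&\le c\int_{u_-}^{u_0}(1-a)\,du+(1-c)\int_{u_0}^{u_+}a\,du\\&=\psi(u_0)-(1-c)u_0=V_c(q\|p).\end{aligned}$$

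By Equation C1, the integral in Equation C5 is at most $\Phi(q\|p)$. ∎

## Appendix D: The Price Under Nested Pooling

**Proof of Theorem 3.** Put $\Lambda_k(a)=\mathrm{Li}_{k+1}(1-a)$. The power series shows that $\Lambda_k$ is nonnegative, decreasing and convex, with

$$\Lambda_k(1)=0,\qquad-\Lambda_{k+1}'(a)=\frac{\Lambda_k(a)}{1-a}.$$

*Lower bound.* We claim that a history of depth $k$ that takes the focal type from frequency $a$ to frequency $b$ has load at least $\Lambda_k(a)-\Lambda_k(b)$. For $k=0$ this follows from Proposition 1.

Assume the claim for $k$, and consider one season of a history of depth $k+1$. Let deme $j$ move from $a$ to $b_j$ at load $L_j$ per head. If $b_j\ge a$, convexity gives $\Lambda_k(b_j)\le\Lambda_k(a)(1-b_j)/(1-a)$, and so

$$L_j\ge(b_j-a)\,\frac{\Lambda_k(a)}{1-a}.$$

If $b_j<a$, the same inequality holds because $L_j\ge0$. Averaging over demes, with $b=\sum_jx_jb_j$, gives

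$$\sum_jx_jL_j\ge-(b-a)\,\Lambda_{k+1}'(a)\ge\Lambda_{k+1}(a)-\Lambda_{k+1}(b).$$

Summing over seasons proves the claim for $k+1$. Letting $b\to1$ gives the lower bound in Equation 9.

*Upper bound.* The case $k=0$ is again Proposition 1. Assume the result at depth $k$ for all positive initial compositions, and choose $p_*=a_0<a_1<\dots<a_N<1$.

In season $t$, use a history of depth $k$ to bring one deme from $a_t$ to a frequency $b>a_{t+1}$. By assumption, $b$ can be arbitrarily close to 1, with load per head arbitrarily close to $\Lambda_k(a_t)$. Give this deme the share $(a_{t+1}-a_t)/(b-a_t)$ and leave the rest neutral. The pooled frequency is then $a_{t+1}$. The total load is arbitrarily close to

$$\sum_{t<N}(a_{t+1}-a_t)\,\frac{\Lambda_k(a_t)}{1-a_t}.$$

As the mesh vanishes and $a_N\to1$, this sum tends to $\Lambda_{k+1}(p_*)$.

*Unbounded depth.* A history of depth $k$ also has depth $k+1$, so the prices are nonincreasing in $k$. They are at least $G$ by Theorem 1.

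For positive $y$, let $\Psi(y)$ be the infimum of the loads of finite-depth histories from $p$ with outcome exactly $y$. Two such histories can be run side by side within one season of greater depth, so $\Psi$ is convex. Appending a period of well-mixed selection shows that $\Psi$ satisfies Equation A1.

Take unrestricted histories with outcomes $q^\nu\to q$ and loads $L_\nu\to G(q\|p)$. Lemma A1 gives $\Psi(q^\nu)\le L_\nu$. So for each $\nu$ there is a finite depth at which the price of $q$ is at most

$$L_\nu+\frac1\nu+D_\infty(q\|q^\nu).$$

This quantity tends to $G(q\|p)$. ∎
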